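# DIFFERENTIAL STABILITY OF TWO-STAGE STOCHASTIC PROGRAMS UNDER NONSMOOTH PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex two-stage stochastic programs with random right-hand side whose solution set is nonempty and bounded but need not be a singleton. The expected recourse function is perturbed in the topology of locally Lipschitzian functions. For linear-quadratic first-stage data and any distribution with finite mean, the solution set mapping is semidifferentiable in all tangent directions if and only if the optimal value has, under linear perturbations, a second-order expansion with a differentiable second-order term. For general convex data we give a finite-dimensional criterion, valid under quadratic growth and for strictly differentiable directions. The semidifferentiability theorem of Dentcheva and Römisch is extended, under weaker hypotheses, from $C^{1,1}$ to $C^{0,1}$ perturbations. For semialgebraic first-stage data and a $C^{1,1}$ expected recourse function, semidifferentiability holds at all solutions and in all tangent directions after almost every small linear change of that function.

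**Key words.** two-stage stochastic programs, solution sets, semiderivatives, nonsmooth perturbations, o-minimal structures

**AMS subject classifications.** 90C15, 90C31, 49J53

## 1. Introduction.

The distribution entering a stochastic program is usually an estimate or a discretization of the true one. Differential stability describes the first-order response of solutions to this error. For programs with a unique solution the theory is well developed [1], [9]. It covers Lipschitzian perturbations of the objective [17] and empirical approximations with nonsmooth convex integrands [2], [7], [11].

Two-stage programs often have many solutions, because recourse costs depend only on a linear image of the decision. For problems of this form, Lipschitz estimates for solution sets are given in [4], [15], and recently in [18]. Dentcheva and Römisch [4] proved semidifferentiability of the solution set mapping, and to our knowledge their theorem has remained the strongest of its kind. Here we admit nonsmooth perturbations and look for conditions that are necessary as well as sufficient.

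The model is

$$\min\{g(x)+Q_\mu(Ax):x\in C\},\tag{1.1}$$

$$Q_\mu(y)=\int_{\mathbb R^s}\tilde Q(\omega-y)\,\mu(d\omega),\qquad \tilde Q(z)=\inf\{\langle q,u\rangle:Wu=z,\ u\ge0\}.\tag{1.2}$$

The function $g:\mathbb R^m\to\mathbb R$ is convex, $C$ is closed and convex, and $A$ is an $(s,m)$-matrix. We assume complete recourse, dual feasibility, and a finite first moment of $\mu$. Then $\tilde Q$ is finite, convex, and polyhedral, and $Q_\mu$ belongs to the cone $K_C$ of finite convex functions on $\mathbb R^s$. Sections 2–4 use no other consequence of (1.2). The *linear-quadratic case* is that of linear or convex quadratic $g$ and polyhedral $C$.

Let $f$ equal $g$ on $C$ and $+\infty$ elsewhere. For $Q\in K_C$ let $\varphi(Q)$ and $\psi(Q)$ be the infimum and the set of minimizers of $f+Q\circ A$. Put

$$\pi(y)=\inf\{f(x):Ax=y\},\qquad \sigma(y)=\operatorname{argmin}\{g(x):x\in C,\ Ax=y\}.$$

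**Throughout, $\psi(Q_\mu)$ is nonempty and bounded, $\bar x\in\psi(Q_\mu)$, and $\bar y=A\bar x$.**

Convergence $v_n\to v$ in $C^{0,1}$ means that on each ball both the supremum norm and the Lipschitz constant of $v_n-v$ tend to zero. A sequence $(t_n,Q_n)$ with $t_n\to0+$ and $Q_n\in K_C$ is *admissible for $v$* if $v_n:=t_n^{-1}(Q_n-Q_\mu)\to v$ in $C^{0,1}$. Such limits $v$ form the tangent cone $T$, which contains all linear functions. Since $Q_\mu+tv_k\in K_C$ for $0<t\le t_k$, each $v\in T$ has admissible sequences with any prescribed $(t_n)$. We call $\psi$ *semidifferentiable at $(Q_\mu,\bar x)$ in direction $v$* if the Painlevé–Kuratowski limit

$$D\psi(Q_\mu,\bar x;v)=\lim_{n\to\infty}t_n^{-1}(\psi(Q_n)-\bar x)$$

exists and is the same for all admissible sequences. The limit may be empty.

Theorem 4.9 of [4] establishes this limit when $Q_\mu,Q_n\in C^{1,1}$ and $v_n\to v$ in $C^{1,1}$. Its hypotheses are as follows.

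- $g$ is twice continuously differentiable, and $C$ is second-order regular at $\bar x$.
- $Q_\mu$ is strongly convex near $\bar y$ and twice continuously differentiable at $\bar y$.
- $\sigma$ is Hausdorff Lipschitzian on $A(C)$, and on bounded sets $f(x)-\pi(Ax)$ dominates a positive multiple of $d(x,\sigma(Ax))^2$.

The last pair of conditions is verified there in the linear-quadratic case. Nonsmooth directions are treated only along rays [4, Theorem 4.2].

Write $Q^p=Q+\langle p,\cdot\rangle$ and $w(p)=\varphi(Q_\mu^p)$. The decisive condition turns out to be

**(W)** $\quad w(p)=w(0)+\langle\bar y,p\rangle+w_2(p)+o(\|p\|^2)$, where $w_2:\mathbb R^s\to\mathbb R$ is differentiable and positively homogeneous of degree two.

*Example 1.1.* Let $g=0$, $C=[-1,1]^2$, $Ax=x_1+x_2$, $\tilde Q=|\cdot|$, and let $\mu$ be carried by $[-1,1]$. For $|p|<1$, the set $\psi(Q_\mu^p)$ consists of all $x\in C$ such that $Ax$ is a $(1-p)/2$-quantile of $\mu$. By Proposition 3.1 and Theorem 4.2, $\psi$ is semidifferentiable in all directions exactly when the quantile function has finite one-sided derivatives at $1/2$. This permits a jump of the density or an atom at the median, both of which are excluded in [4].

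Our results are the following.

1. Under quadratic growth of $\pi+Q_\mu$ at $\bar y$, semidifferentiability in a direction that is strictly differentiable at $\bar y$ is equivalent to a finite-dimensional condition (Theorem 2.5).
2. Condition (W) is always necessary for semidifferentiability in all directions. Under a local Lipschitz condition on $\sigma$, it becomes sufficient when combined with Gateaux differentiability along linear directions (Theorem 3.2).
3. The conclusion of [4, Theorem 4.9], with its formula, holds for $C^{0,1}$ convergence and all $v\in T$, under weaker hypotheses (Theorem 3.3). No Hölder topology of exponent less than one would suffice (Example 2.7).
4. If $f$ is semialgebraic and $\sigma$ satisfies the local Lipschitz condition on $A(C)$, then (W) alone is necessary and sufficient (Theorem 4.2). This settles the linear-quadratic case for every $\mu$.
5. For semialgebraic $f$, no condition on $\sigma$ is needed after almost every small linear change of $Q_\mu\in C^{1,1}$ (Theorem 4.3). Without changing $Q_\mu$, none is needed for almost all gradients of a smooth direction, given quadratic growth and twice differentiability of $Q_\mu$ at $\bar y$ (Theorem 4.4).

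Section 5 applies the results to empirical measures, which the $C^{1,1}$ theory cannot handle.

We denote open balls by $B(y,r)$ and the Lipschitz constant of $h$ on $B(\bar y,r)$ by $\ell_r(h)$. A function is *twice differentiable* at a point if it has a second-order Taylor expansion there. For sets $E_n$, the notation $E_n=z_n+o(t_n)$ means that $E_n\ne\emptyset$ for large $n$ and $\sup_{y\in E_n}\|y-z_n\|=o(t_n)$.

## 2. Reduction to linear perturbations.

The function $F=f+Q_\mu\circ A$ has compact level sets. Hence the sets $\{x:f(x)\le r,\ \|Ax\|\le r\}$ are compact. It follows that $\pi$ is proper, convex, and lower semicontinuous with domain $A(C)$, and that $\sigma(y)$ is nonempty and compact for $y\in A(C)$. With $Y(Q)=\operatorname{argmin}(\pi+Q)$ we have, as in [4, Proposition 2.1],

$$\psi(Q)=\sigma(Y(Q)),\qquad Y(Q)=A\psi(Q),\qquad\varphi(Q)=\inf(\pi+Q).$$

Put $\Phi=\pi+Q_\mu$. Since $w(p)=-\Phi^*(-p)$, the function $w$ is concave and has superdifferential $Y(Q_\mu^p)$ at $p$. It is finite near $0$ because $Y(Q_\mu)$ is nonempty and bounded. We use the growth condition

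**(G)** there are $\kappa,\rho>0$ with $\Phi(y)\ge\Phi(\bar y)+\kappa\|y-\bar y\|^2$ for $\|y-\bar y\|\le\rho$.

It holds if $Q_\mu$ is strongly convex near $\bar y$. Unlike strong convexity, it is necessary.

**Proposition 2.1.** *Condition* (W) *implies* (G). *If $\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in direction $0$, then* (G) *holds and $d(\bar x,\psi(Q_\mu^p))=O(\|p\|)$ as $p\to0$.*

*Proof.* Suppose that for some $c>0$ and all small $p$,

$$w(p)\ge w(0)+\langle\bar y,p\rangle-c\|p\|^2.\tag{2.1}$$

Inserting $p=(\bar y-y)/(2c)$ into $\Phi(y)\ge w(p)-\langle p,y\rangle$ gives (G) with $\kappa=1/(4c)$. Clearly (W) implies (2.1).

Now assume semidifferentiability in direction $0$. The choice $Q_n=Q_\mu$ shows that the semiderivative contains $0$. If the distance estimate failed, there would be $p_n$ with $0<\|p_n\|\le1/n$ and $d(\bar x,\psi(Q_\mu^{p_n}))>n\|p_n\|$. For $t_n=\sqrt n\|p_n\|$, the sequence $(t_n,Q_\mu^{p_n})$ is admissible for $0$, but its difference quotients have distance at least $\sqrt n$ from the origin. This is a contradiction. Thus there are $y_p\in Y(Q_\mu^p)$ with $\|y_p-\bar y\|=O(\|p\|)$, and (2.1) follows from $w(p)\ge\Phi(\bar y)+\langle p,y_p\rangle$. □

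Part (a) of the next lemma is a local form of an estimate of Shapiro [16]. Part (b) exchanges an arbitrary perturbation for a linear one without moving a given solution. Exactness matters here, since $\sigma$ may be discontinuous.

**Lemma 2.2.** *Let $Q,\hat Q\in K_C$ and $r>0$.*

(a) *If* (G) *holds, $r\le\rho$, and $\ell_r(Q-Q_\mu)<\kappa r$, then $\emptyset\ne Y(Q)\subseteq B(\bar y,r)$.*

(b) *Each $y\in Y(Q)\cap B(\bar y,r)$ belongs to $Y(\hat Q^b)$ for some $b$ with $\|b\|\le\ell_r(Q-\hat Q)$.*

*Proof.* (a) For $\|y-\bar y\|=r$ we have $(\pi+Q)(y)-(\pi+Q)(\bar y)\ge\kappa r^2-r\ell_r(Q-Q_\mu)>0$. By convexity, the difference is also positive outside the ball. Lower semicontinuity provides a minimizer.

(b) With $\lambda=\ell_r(Q-\hat Q)$, the point $y$ is a local minimizer of the convex function $\pi+\hat Q+\lambda\|\cdot-y\|$. The sum rule gives $-b\in\partial(\pi+\hat Q)(y)$ for some $b$ with $\|b\|\le\lambda$. □

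We say that a sequence $(t_n,Q_n)$, with $t_n\to0+$ and $Q_n\in K_C$, has *slope $p$* if

$$\ell_{Kt_n}(Q_n-Q_\mu^{t_np})=o(t_n)\quad\text{for every }K>0.$$

A function $v$ is *strictly differentiable* at $\bar y$ with gradient $p$ if $\ell_r(v-\langle p,\cdot\rangle)\to0$ as $r\to0$. Every sequence admissible for such a $v$ has slope $p$.

A *model* of $Q_\mu$ is a function $R\in K_C$ with $\ell_r(Q_\mu-R)=o(r)$. If $R$ is a model and $p_n\to p$, then $(t_n,R^{t_np_n})$ has slope $p$. The function $Q_\mu$ is a model of itself.

**Lemma 2.3.** *If $h_n\in K_C$ converge pointwise to a differentiable $h\in K_C$, then $h_n\to h$ in $C^{0,1}$. If $Q_\mu$ is twice differentiable at $\bar y$, its second-order Taylor polynomial is a model.*

*Proof.* By [12, Theorems 10.8 and 24.5], $h_n\to h$ locally uniformly, and $z_n\to\nabla h(u)$ whenever $u_n\to u$ and $z_n\in\partial h_n(u_n)$. Since $\nabla h$ is continuous, the gradients of $h_n-h$, where they exist, tend to zero uniformly on balls. This proves the first claim. For the second, apply it to $u\mapsto r^{-2}(Q_\mu(\bar y+ru)-Q_\mu(\bar y)-r\langle\nabla Q_\mu(\bar y),u\rangle)$ as $r\to0$. □

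**Proposition 2.4.** *Assume* (G). *If $(t_n,Q_n)$ is admissible for some $v$ or has a slope, then $Y(Q_n)$ is nonempty and contained in $B(\bar y,Kt_n)$ for some $K$ and all large $n$. If $(t_n,Q_n)$ and $(t_n,\hat Q_n)$ have the same slope, then any $y_n\in Y(Q_n)$ satisfy $y_n\in Y(\hat Q_n^{b_n})$ for large $n$, with $b_n=o(t_n)$.*

*Proof.* In both cases there is a $c$, independent of $K$, such that $\ell_{Kt_n}(Q_n-Q_\mu)\le ct_n$ for large $n$. Apply Lemma 2.2(a) with $r=Kt_n$ and $K>c/\kappa$. The second claim follows from Lemma 2.2(b), since $\ell_{Kt_n}(Q_n-\hat Q_n)=o(t_n)$. □

**Theorem 2.5.** *Assume* (G). *Let $R$ be a model, $p\in\mathbb R^s$, and $D\subseteq\mathbb R^m$. Let $v\in T$ be strictly differentiable at $\bar y$ with gradient $p$. The following are equivalent.*

(a) *$t_n^{-1}(\sigma(y_n)-\bar x)\to D$ whenever $t_n\to0+$, $p_n\to p$, and $y_n\in Y(R^{t_np_n})$ for large $n$.*

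(b) *$t_n^{-1}(\psi(Q_n)-\bar x)\to D$ for every sequence with slope $p$.*

(c) *$\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in direction $v$, with semiderivative $D$.*

*Proof.* Assume (a), and let $(t_n,Q_n)$ have slope $p$. By Proposition 2.4 with $\hat Q_n=R^{t_np}$, selections $y_n\in Y(Q_n)$ exist, and each is of the form required in (a). The set $\psi(Q_n)$ is the union of $\sigma(y)$ over $y\in Y(Q_n)$. One selection shows that the lower limit in (b) contains $D$. Each point of the upper limit arises from some selection and therefore lies in $D$. This proves (b), and (b) implies (c).

Assume (c), and let $t_n,p_n,y_n$ be as in (a). Choose $Q_n$ such that $(t_n,Q_n)$ is admissible for $v$. Proposition 2.4, applied to $R^{t_np_n}$ and $Q_n$, gives $y_n\to\bar y$ and $y_n\in Y(Q_n^{b_n})$ with $b_n=o(t_n)$. The functions

$$\hat Q_n=Q_n^{b_n}+t_n^2\|\cdot-y_n\|^2$$

again form an admissible sequence for $v$, and $Y(\hat Q_n)=\{y_n\}$. Hence $\psi(\hat Q_n)=\sigma(y_n)$, and (a) follows. □

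*Remark 2.6.* For linear $v$ one may take $Q_n=Q_\mu^{t_np}$ in the last step. Then $\hat Q_n-Q_\mu$ is a quadratic polynomial. Proposition 2.1 uses only linear perturbations. Thus, for $Q_\mu\in C^{1,1}$, the necessary conditions of this paper are also necessary for semidifferentiability in the weaker sense of [4].

*Example 2.7.* Let $m=s=1$, $f=0$, $A=1$, $\tilde Q=|\cdot|$, and let $\mu$ be uniform on $[-\frac12,\frac12]$. All hypotheses of [4, Theorem 4.9] hold, and $Q_\mu(y)=y^2+\frac14$ near $0$. Move the mass of $[-t_n,2t_n]$ in equal parts to its endpoints. The resulting expected recourse function is $Q_n=Q_\mu+t_nv_n$, where

$$v_n(y)=t_n^{-1}\max\{0,\,2t_n^2+t_ny-y^2\}.$$

We have $0\le v_n\le9t_n/4$, and $v_n$ has Lipschitz constant $3$. Hence $v_n\to0$ in every Hölder norm of exponent less than one. Nevertheless $t_n^{-1}\psi(Q_n)=\{-1\}$, whereas $D\psi(Q_\mu,0;0)=\{0\}$.

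## 3. Semiderivatives in all directions.

Let $(t_n,Q_n)$ be admissible for $v$. Each $v_n$ is a difference of convex functions. The difference quotients of $v$ and $v_n$ at $\bar y$ in direction $u$ differ by at most $\ell_1(v-v_n)\|u\|$ for small steps. Consequently $v'(\bar y;\cdot)$ exists, it is Lipschitzian, and

$$t_n^{-1}\big(v_n(\bar y+t_nu_n)-v_n(\bar y)\big)\to v'(\bar y;u)\quad\text{whenever }u_n\to u.\tag{3.1}$$

We use three standard facts on epi-convergence [14, Chapter 7]. It preserves convexity. It is preserved by adding finite functions that converge as in (3.1). If minimizers converge along a subsequence, their limit is a minimizer, and the minimal values converge along that subsequence.

We first treat $Y$. The conjugacy argument below goes back to Rockafellar [13]. The additional point is uniqueness of the limit when $v'(\bar y;\cdot)$ is neither smooth nor convex.

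**Proposition 3.1.** *The following are equivalent.*

(a) *Condition* (W) *holds.*

(b) *For each $p$ there is a vector $\eta(p)$ such that $Y(Q_\mu^{t_np_n})=\bar y+t_n\eta(p)+o(t_n)$ whenever $t_n\to0+$ and $p_n\to p$.*

(c) *For each $v\in T$ there is a vector $\eta(v)$ such that $Y(Q_n)=\bar y+t_n\eta(v)+o(t_n)$ for all sequences admissible for $v$.*

*In this case $\eta(p)=\nabla w_2(p)$. Moreover, $\eta(v)$ lies in the range of $\nabla w_2$ and is the unique minimizer of*

$$\vartheta_v=\vartheta+v'(\bar y;\cdot),\qquad\text{where }\ \vartheta(u)=\sup_p\{w_2(p)-\langle p,u\rangle\}.$$

*Proof.* Clearly (c) implies (b). Put

$$w_t(p)=t^{-2}\big(w(tp)-w(0)-t\langle\bar y,p\rangle\big),\qquad \Phi_t(u)=t^{-2}\big(\Phi(\bar y+tu)-\Phi(\bar y)\big).$$

Assume (b). Any $u_t(p)\in t^{-1}(Y(Q_\mu^{tp})-\bar y)$ is a supergradient of $w_t$ at $p$. By (b), $u_t$ converges continuously to $\eta$. Thus $\eta$ is continuous, and the convergence is locally uniform. We have $w_t(0)=0$ and, for small $t$,

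$$w_t(p)-w_t(p')=\int_0^1\langle u_t(p'+\lambda(p-p')),p-p'\rangle\,d\lambda.$$

Hence $w_t$ converges locally uniformly to a function $w_2$ with gradient $\eta$. Homogeneity follows from $w_t(\lambda p)=\lambda^2w_{\lambda t}(p)$. This proves (a).

Assume (a). We have $\Phi_t^*(-p)=-w_t(p)$, and $w_t\to w_2$ locally uniformly. Conjugation preserves epi-convergence of proper closed convex functions [14, Theorem 11.34]. Therefore $\Phi_t$ epi-converges to $\vartheta$, and $\vartheta^*(-p)=-w_2(p)$. In particular,

$$\operatorname{argmin}(\vartheta+\langle p,\cdot\rangle)=\{\nabla w_2(p)\}.\tag{3.2}$$

Let $(t_n,Q_n)$ be admissible for $v$. By (3.1), the convex functions

$$u\mapsto t_n^{-2}\big((\pi+Q_n)(\bar y+t_nu)-(\pi+Q_n)(\bar y)\big)$$

epi-converge to $\vartheta_v$, which is therefore convex. Their solution sets are $t_n^{-1}(Y(Q_n)-\bar y)$. By Propositions 2.1 and 2.4 these sets are eventually nonempty and uniformly bounded. All their cluster points minimize $\vartheta_v$, so it remains to prove uniqueness.

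Let $u_0,u_1$ minimize $\vartheta_v$. Since $2v\in T$, the identity

$$\vartheta_v=\tfrac12\vartheta+\tfrac12\vartheta_{2v}$$

represents $\vartheta_v$ as a sum of convex functions. As $\vartheta_v$ is constant on $[u_0,u_1]$, the function $\vartheta$ is affine there. The midpoint $u$ minimizes the sum of $\vartheta$ and a Lipschitzian function. The argument of Lemma 2.2(b) shows that $u$ minimizes $\vartheta+\langle p,\cdot\rangle$ for some $p$. This function is affine on $[u_0,u_1]$ and minimal at the midpoint, so it is constant on the segment. Now (3.2) gives $u_0=u_1=\nabla w_2(p)$. □

To pass from $Y$ to $\psi$, we need to control $\sigma$ only where perturbed solutions can lie. Call $M\subseteq A(C)$ a *covering set* if $Y(Q_\mu^p)\subseteq M$ for all small $p$. The set $A(C)$ always qualifies. Under (G), Proposition 2.4 and Lemma 2.2(b) show that $Y(Q_n)\subseteq M$ eventually, for every admissible sequence. Consider the condition

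**(L)** there are $L>0$ and neighborhoods $U$ of $\bar y$ and $V$ of $\bar x$ such that $d(x,\sigma(y'))\le L\|y-y'\|$ for all $y,y'\in M\cap U$ and $x\in\sigma(y)\cap V$.

In the linear-quadratic case $\sigma$ is Hausdorff Lipschitzian on $A(C)$ [10], [4, Proposition 2.2], so (L) holds with $M=A(C)$.

Condition (L) yields the following *comparison principle* (cf. [14, Proposition 9.50]). If $E_n,E_n'\subseteq M$ both equal $\bar y+t_n\eta+o(t_n)$, then

$$t_n^{-1}(\sigma(E_n)-\bar x)\quad\text{and}\quad t_n^{-1}(\sigma(E_n')-\bar x)\tag{3.3}$$

have the same lower limit and the same nonempty upper limit. Indeed, points of $\sigma(E_n)$ within $O(t_n)$ of $\bar x$ are within $o(t_n)$ of $\sigma(E_n')$, and conversely. Such points exist by (L) with $y=\bar y$ and $x=\bar x$.

**Theorem 3.2.** *Consider the following statements.*

(a) *$\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in every direction $v\in T$.*

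(b) *$\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in every linear direction.*

(c) *Condition* (W) *holds, and $D(p)=\lim_{t\to0+}t^{-1}(\psi(Q_\mu^{tp})-\bar x)$ exists for every $p$.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If* (L) *holds on a covering set, the statements are equivalent, and when they hold,*

$$D\psi(Q_\mu,\bar x;v)=D(p)\ne\emptyset\quad\text{for any }p\text{ with }\nabla w_2(p)=\eta(v).$$

*Proof.* The first implication is trivial. Assume (b). Then $D(p)$ exists, and Proposition 2.1 gives (G) and $D(p)\neq\emptyset$. Fix $\xi\in D(p)$. Let $t_n\to0+$, $p_n\to p$, and $y_n\in Y(Q_\mu^{t_np_n})$; such points exist by Proposition 2.4. Theorem 2.5 with $R=Q_\mu$ provides $x_n\in\sigma(y_n)$ with $t_n^{-1}(x_n-\bar x)\to\xi$. Hence $t_n^{-1}(y_n-\bar y)\to A\xi$. This is Proposition 3.1(b), so (W) holds.

Assume (c) and (L). Let $(t_n,Q_n)$ be admissible for $v$, and choose $p$ with $\nabla w_2(p)=\eta(v)$. By Proposition 3.1, both $Y(Q_n)$ and $Y(Q_\mu^{t_np})$ equal $\bar y+t_n\eta(v)+o(t_n)$. Both eventually lie in $M$. The comparison principle completes the proof. □

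The next result identifies the semiderivative as the solution set of a convex program. Its last step adapts the growth argument of [4, Theorems 2.7 and 4.1], but it requires no strong convexity of $Q_n$. That requirement was the reason for the $C^{1,1}$ topology in [4].

**Theorem 3.3.** *Let $Q_\mu$ be strongly convex near $\bar y$, and let* (L) *hold on $A(C)$. Assume that*

(i) *$f(x)\ge\pi(Ax)+c\,d(x,\sigma(Ax))^2$ for some $c>0$ and all $x\in C$ near $\bar x$;*

(ii) *the functions $F_t(\xi)=t^{-2}(F(\bar x+t\xi)-F(\bar x))$ epi-converge to some $\Theta$ as $t\to0+$.*

*Then $\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in every direction $v\in T$, and*

$$D\psi(Q_\mu,\bar x;v)=\operatorname{argmin}_\xi\{\Theta(\xi)+v'(\bar y;A\xi)\}.\tag{3.4}$$

*Proof.* Let $\Theta_v$ be the objective in (3.4), and let $(t_n,Q_n)$ be admissible for $v$. The convex functions

$$G_n(\xi)=F_{t_n}(\xi)+t_n^{-1}\big(v_n(\bar y+t_nA\xi)-v_n(\bar y)\big)$$

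epi-converge to $\Theta_v$. Their solution sets are $D_n=t_n^{-1}(\psi(Q_n)-\bar x)$, so $\limsup D_n\subseteq\operatorname{argmin}\Theta_v$. Choose $y_n\in Y(Q_n)$. Proposition 2.4 and (L) provide a bounded sequence $\xi_n\in D_n$ with $\bar y+t_nA\xi_n=y_n$. Therefore $\Theta_v$ has minimizers, and $\min G_n\to\min\Theta_v$.

By strong convexity, there is a $\gamma>0$ such that $F_t-\gamma\|A\cdot\|^2$ is convex on any given ball for small $t$. Hence $\Theta-\gamma\|A\cdot\|^2$ is convex. Since $\Theta_v=\frac12\Theta+\frac12\Theta_{2v}$ and $\Theta_{2v}$ is convex, $\Theta_v-\frac\gamma2\|A\cdot\|^2$ is convex too. Thus $A$ takes a single value $\eta$ on $\operatorname{argmin}\Theta_v$, and $A\xi_n\to\eta$.

Let $\xi$ minimize $\Theta_v$. Choose $\xi_n'\to\xi$ with $G_n(\xi_n')\to\Theta_v(\xi)$, and put $x_n=\bar x+t_n\xi_n'$. From $\pi(Ax_n)+Q_n(Ax_n)\ge\varphi(Q_n)$ we obtain

$$0\le f(x_n)-\pi(Ax_n)\le t_n^2\big(G_n(\xi_n')-\min G_n\big)=o(t_n^2).$$

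By (i), $d(x_n,\sigma(Ax_n))=o(t_n)$. Moreover, $Ax_n-y_n=t_n(A\xi_n'-A\xi_n)=o(t_n)$. Now (L) gives $d(x_n,\sigma(y_n))=o(t_n)$, so $\xi\in\liminf D_n$. □

*Remark 3.4.* Theorem 3.3 contains Theorems 4.2 and 4.9 of [4]. Only (ii) needs checking. Put

$$a=\nabla g(\bar x)+A^T\nabla Q_\mu(\bar y),\qquad H(\xi)=\tfrac12\langle\nabla^2g(\bar x)\xi,\xi\rangle+\tfrac12\langle\nabla^2Q_\mu(\bar y)A\xi,A\xi\rangle.$$

Let $S$ be the set of tangent vectors to $C$ at $\bar x$ that are orthogonal to $a$. For $\xi\in S$ let $b(\xi)$ be the infimum of $\langle a,\cdot\rangle$ over $T^2=\liminf_{t\to0+}t^{-2}(C-\bar x-t\xi)$. If $\xi_n\to\xi$ and $\bar x+t_n\xi_n\in C$, then

$$F_{t_n}(\xi_n)=t_n^{-1}\langle a,\xi_n\rangle+H(\xi)+o(1).$$

This tends to $+\infty$ unless $\xi\in S$. For $\xi\in S$, second-order regularity says that $d(t_n^{-1}(\xi_n-\xi),T^2)\to0$. Hence the lower limit is at least $H(\xi)+b(\xi)$. Conversely, each $z\in T^2$ yields feasible $\xi_n=\xi+t_nz_n$ with $z_n\to z$, along which the limit is $H(\xi)+\langle a,z\rangle$. Thus $\Theta=H+b$ on $S$ and $\Theta=+\infty$ elsewhere, and (3.4) becomes the formula of [4].

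## 4. Differentiability for definable first-stage data.

We now remove the second-order hypotheses on $g$ and $C$. *Definable* refers to a fixed o-minimal expansion of the real field [5]. The main example is the class of semialgebraic sets and functions, which includes semidefinite and second-order cone constraints. The measure $\mu$ need not be definable in any sense.

We use the following facts from [5].

- First-order formulas preserve definability.
- Bounded definable functions of one variable have one-sided limits.
- A definable subset of $\mathbb R^k$ is Lebesgue null exactly when its dimension is less than $k$.
- Definable functions are $C^1$ off a closed definable null set.
- $\dim(\operatorname{cl}E\setminus E)<\dim E$ for nonempty definable $E$.
- A definable family of $j$-dimensional fibers over a $k$-dimensional base has dimension $j+k$.

The next lemma is standard, and we include its short proof.

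**Lemma 4.1.** (a) *Every definable family $(S_t)_{t>0}$ of subsets of $\mathbb R^m$ converges as $t\to0+$.*

(b) *If $h:(0,1)\times\mathbb R^s\to[0,1]$ is definable, then $\lim_{t\to0+,\,p'\to p}h(t,p')$ exists for almost every $p$.*

*Proof.* (a) The function $t\mapsto\min\{1,d(\xi,S_t)\}$ has a limit for each $\xi$. Hence the upper and lower set limits coincide.

(b) The set $E$ of discontinuities of $h$ has dimension at most $s$. Thus the set of $p$ with $(0,p)\in\operatorname{cl}E$ has dimension less than $s$. For all other $p$, the function $h$ is continuous on the connected sets $(0,\varepsilon)\times B(p,\varepsilon)$ with small $\varepsilon$. Its cluster values at $(0,p)$ therefore form an interval $I(p)$. The points $(0,p,\lambda)$ with $\lambda\in I(p)$ lie in the closure of the graph of $h$ but not in the graph, so they form a set of dimension at most $s$. Hence $I(p)$ is a singleton off a set of dimension less than $s$. □

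**Theorem 4.2.** *Let $f$ be definable, and let* (L) *hold on a definable covering set $M$. In the linear-quadratic case both assumptions hold, with $M=A(C)$. Then $\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in every direction $v\in T$ if and only if* (W) *holds. In that case*

$$D\psi(Q_\mu,\bar x;v)=\lim_{t\to0+}t^{-1}(\sigma(y_t)-\bar x)\neq\emptyset$$

*for any $y_t\in M$ with $y_t=\bar y+t\eta(v)+o(t)$. Condition* (W) *holds, in particular, if $Q_\mu$ is twice differentiable at $\bar y$ with positive definite Hessian.*

*Proof.* Necessity is part of Theorem 3.2. Assume (W), fix $v\in T$, and put $\eta=\eta(v)$. Proposition 3.1 shows that $d(\bar y+t\eta,M)=o(t)$. Hence the definable family

$$E_t=\{y\in M:\|y-\bar y-t\eta\|\le d(\bar y+t\eta,M)+t^2\}$$

satisfies $E_t=\bar y+t\eta+o(t)$. By Lemma 4.1(a), $t^{-1}(\sigma(E_t)-\bar x)$ converges. The comparison principle (3.3), applied to $E_{t_n}$ together with $Y(Q_n)$ or $\{y_{t_n}\}$, gives semidifferentiability and the formula.

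For the last claim, let $R$ be the Taylor polynomial of $Q_\mu$. Since $-\nabla Q_\mu(\bar y)\in\partial\pi(\bar y)$, condition (G) holds. As $R$ is strongly convex, $Y(R^p)=\{y(p)\}$ with a Lipschitzian definable mapping $y(\cdot)$ satisfying $y(0)=\bar y$. Therefore $t^{-1}(y(tp')-\bar y)$ converges as $t\to0+$ and $p'\to p$. Lemma 2.3 and Proposition 2.4 transfer this to $Y(Q_\mu^{tp'})$, and Proposition 3.1 yields (W). □

We show next that, for smooth $Q_\mu$, both (L) and (W) hold generically. Related genericity results are found in [3] for set-valued mappings and in [6] for minimizers under arbitrary linear perturbations. Here the objective changes only by $\langle c,Ax\rangle$. This leaves $\sigma$ unchanged, so multiple solutions within a fiber of $A$ persist.

We use Ioffe's Sard theorem [8, Theorem 1], applied to an inverse mapping. It states that if $\Gamma:\mathbb R^s\rightrightarrows\mathbb R^m$ has a closed definable graph, then for almost every $\bar z$ the mapping $\Gamma$ has the Aubin property at every $(\bar z,\bar x)$ in its graph. That is, there is an $L$ with $d(x,\Gamma(z'))\le L\|z-z'\|$ for $z,z'$ near $\bar z$ and $x\in\Gamma(z)$ near $\bar x$.

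**Theorem 4.3.** *Assume either that $f$ is definable and $Q_\mu\in C^{1,1}$, or that the first-stage data are linear-quadratic. Then for almost every $c$ in the interior of $\{w>-\infty\}$, which contains $0$, the mapping $\psi$ is semidifferentiable at $(Q_\mu^c,\bar x)$ for every $\bar x\in\psi(Q_\mu^c)$ and in every direction $v\in T$. All these semiderivatives are nonempty.*

*Proof.* By Alexandrov's theorem, the concave function $w$ is twice differentiable at almost every such $c$. For these $c$, put $\bar y=\nabla w(c)$. Then $\psi(Q_\mu^c)=\sigma(\bar y)$ is nonempty and compact, and $Q_\mu^c$ satisfies (W). Its tangent cone is again $T$. Theorem 4.2 now settles the linear-quadratic case. In the other case we must find a definable covering set on which (L) holds.

Let $P(z)$ be the minimizer of $\pi+\frac12\|\cdot-z\|^2$, and put

$$\Gamma(z)=\sigma(P(z))=\operatorname{argmin}_x\{f(x)+\tfrac12\|Ax-z\|^2\}.$$

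The mapping $P$ is definable and nonexpansive, and $\Gamma$ has a closed definable graph. There is therefore a null set $Z$ such that, for $\bar z\notin Z$, the mapping $P$ is $C^1$ and of constant rank near $\bar z$, and $\Gamma$ has the Aubin property at all points above $\bar z$. The mapping

$$z\mapsto P(z)-z-\nabla Q_\mu(P(z))\tag{4.1}$$

is locally Lipschitzian, so the image of $Z$ is null. We exclude this image from the values of $c$ as well.

The optimality condition reads

$$y\in Y(Q_\mu^{c+p})\iff y=P(y-\nabla Q_\mu(y)-c-p).\tag{4.2}$$

Put $\bar z=\bar y-\nabla Q_\mu(\bar y)-c$. Then $P(\bar z)=\bar y$, and (4.1) maps $\bar z$ to $c$. Hence $\bar z\notin Z$.

For small $\varepsilon>0$ let $M=P(B(\bar z,\varepsilon))$, a definable subset of $A(C)$. The sets $Y(Q_\mu^{c+p})$ shrink to $\bar y$ as $p\to0$, so (4.2) shows that $M$ is a covering set for $Q_\mu^c$. The constant rank theorem provides a Lipschitzian $\chi:M\to\mathbb R^s$ with $\chi(\bar y)=\bar z$ and $P(\chi(y))=y$. Thus $\sigma=\Gamma\circ\chi$ on $M$, and (L) holds at every $\bar x\in\sigma(\bar y)$. Theorem 4.2 applies. □

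At an exceptional $c$, differentiability can still be obtained in most smooth directions.

**Theorem 4.4.** *Assume* (G). *Let $f$ be definable, and let $Q_\mu$ have a definable model $R$; this is so if $Q_\mu$ is twice differentiable at $\bar y$. There is a null set $N$, depending on $\bar x$, such that for $p\notin N$ the statements of Theorem 2.5 hold with*

$$D=\lim_{t\to0+}t^{-1}(\psi(R^{tp})-\bar x).$$

*The set $D$ is nonempty if and only if $d(\bar x,\psi(R^{tp}))=O(t)$.*

*Proof.* Let $E$ be the definable set of those $p$ for which $Y(R^p)$ has more than one point. Elements of $Y(R^p)$ are supergradients of the concave function $p\mapsto\varphi(R^p)$, so $E$ is null. Apply Lemma 4.1(b) to the functions

$$h(t,p)=1_E(tp),\qquad h_\xi(t,p)=\min\{1,d(\xi,t^{-1}(\psi(R^{tp})-\bar x))\},\quad\xi\in\mathbb Q^m.$$

For $p$ outside a null set $N$, all of them have limits at $(0,p)$. The limit of $h$ is zero, since otherwise $E$ would contain an open set. Hence $\sigma(y_n)=\psi(R^{t_np_n})$ for large $n$ in Theorem 2.5(a).

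Each $h_\xi$ is $1$-Lipschitzian in $\xi$, so the limits exist for all $\xi\in\mathbb R^m$. This is the set convergence required in Theorem 2.5(a). Finally, a convergent family of sets has a nonempty limit exactly when its distance from the origin stays bounded. □

The following examples show that neither the exceptional sets nor definability can be omitted. In both, $\tilde Q$ and $\mu$ are as in Example 2.7, $Ax=x_1$, and $\bar x=0$.

*Example 4.5.* Let $g=0$ and $C=\{x\in\mathbb R^2:x_2^2\le x_1\}$, as in [4, Example 2.6]. For small $p$,

$$\psi(Q_\mu^p)=\{y\}\times[-\sqrt y,\sqrt y],\qquad y=\max\{0,-p/2\}.$$

The mapping $\sigma$ is not Hausdorff Lipschitzian. By Theorem 2.5, the semiderivative in direction $\langle p,\cdot\rangle$ is $\{-p/2\}\times\mathbb R$ for $p<0$ and $\{(0,0)\}$ for $p>0$. In the latter case formula (3.4) would give $\{0\}\times\mathbb R$, so these derivatives are not described by that formula. For $p=0$ no semiderivative exists: the choices $p_n=0$ and $p_n=-2t_n$ give the limits $\{(0,0)\}$ and $\{0\}\times[-1,1]$.

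*Example 4.6.* Let $k$ be continuous on $[-1,1]$ with $k(0)=0$. Put $g(x)=x_3$ and

$$C=\operatorname{conv}\{(y,k(y),y^2):|y|\le1\}.$$

Jensen's inequality gives $\pi(y)=y^2$ and $\sigma(y)=\{(y,k(y),y^2)\}$. Thus $Y(Q_\mu^p)=\{-p/4\}$ for small $p$, and (W) holds. For $k(y)=y\sin\log|y|$, condition (L) holds too, but $\psi$ has no semiderivative in any nonzero linear direction. If $k$ has no finite one-sided derivative at any point, the conclusion of Theorem 4.3 fails for all small $c$.

## 5. Empirical approximations.

The limit theorem for solution sets in [4, Remark 4.11] presupposes estimators of $Q_\mu$ that obey a central limit theorem in $C^{1,1}$. Theorem 2.5(b) allows us to use the empirical measure $\mu_n$ of an independent sample $\omega_1,\dots,\omega_n$ from $\mu$. The probabilistic step is the convexity argument known for unique minimizers [2], [7], [11].

Suppose that $Q_\mu$ is differentiable at $\bar y$. For each coordinate vector $e$, the directional derivatives of $\tilde Q(\omega-\cdot)$ at $\bar y$ along $e$ and $-e$ have a nonnegative sum with mean zero. Hence $\tilde Q(\omega-\cdot)$ has a gradient $\zeta(\omega)$ at $\bar y$ for $\mu$-almost every $\omega$. This gradient is bounded and has mean $\nabla Q_\mu(\bar y)$. Let $X$ be a centered normal vector with the covariance of $\zeta$.

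**Corollary 5.1.** *Assume* (G), *and let $Q_\mu$ be twice differentiable at $\bar y$. Suppose either that $\psi$ is semidifferentiable at $(Q_\mu,\bar x)$ in all linear directions, or that $f$ is definable and $X$ is nondegenerate. Then*

$$\sqrt n\,(\psi(Q_{\mu_n})-\bar x)\to D\psi(Q_\mu,\bar x;\langle X,\cdot\rangle)$$

*in distribution, in the space of closed, possibly empty, subsets of $\mathbb R^m$ with the Painlevé–Kuratowski topology.*

*Proof.* Put $t_n=n^{-1/2}$ and $X_n=t_n\sum_{i\le n}(\zeta(\omega_i)-\nabla Q_\mu(\bar y))$. Let $h_n(u)=\sum_{i\le n}r_n(\omega_i,u)$, where

$$r_n(\omega,u)=\tilde Q(\omega-\bar y-t_nu)-\tilde Q(\omega-\bar y)-t_n\langle\zeta(\omega),u\rangle.$$

Then

$$Q_{\mu_n}(\bar y+t_nu)=Q_{\mu_n}(\bar y)+t_n\langle\nabla Q_\mu(\bar y)+t_nX_n,u\rangle+t_n^2h_n(u).\tag{5.1}$$

The mean of $h_n(u)$ tends to $h(u)=\frac12\langle\nabla^2Q_\mu(\bar y)u,u\rangle$. Its variance is at most $\int(r_n/t_n)^2d\mu$, which tends to zero by bounded convergence. Since $h_n$ is convex, $h_n\to h$ locally uniformly in probability [7]. Hence $(X_n,h_n)\to(X,h)$ in distribution in the Polish space $\mathbb R^s\times C^0(\mathbb R^s)$.

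By (5.1), $\psi(Q_{\mu_n})$ is a function of $(X_n,h_n)$, and it is measurable [14, Theorem 14.37]. Skorokhod's representation therefore lets us assume almost sure convergence. Lemma 2.3 and (5.1) then show that, almost surely, $(t_n,Q_{\mu_n})$ has slope $X$. Under the first alternative, Theorem 2.5(b) holds for every $p$. Under the second, it holds almost surely for $p=X$ by Theorem 4.4. □
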